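\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VD}{V^{\mathrm D}}
\newcommand{\VM}{V^{\mathrm{MD}}}
\newcommand{\VB}{V^{\mathrm{BP}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{How Far Is Mediated Disclosure from Commitment?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite model of \citet{wz}, we bound the sender's largest loss, over all receiver preferences, from relying on hard evidence and a mediator instead of commitment. If every type can prove his identity, the loss lies between an explicit index \(\Lambda\) of disagreement among the types and \(4\min\{|A|-1,|\Theta|\}\Lambda\), where \(A\) and \(\Theta\) are the sets of actions and types. With two actions it equals \(\Lambda\), and in general the linear factor is unavoidable. We also remove the nondegeneracy assumption from Whitmeyer and Zhang's main theorem. Zero loss requires that each disagreement involve just two types with equal prior-weighted stakes, and that each type be able to rule out his rivals at each action. These conditions are also sufficient if cheap talk can accompany evidence, if every type can prove his identity, or if the sender's ex ante best action is unique.
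\end{abstract}

\section{Introduction}

Hard evidence and a mediator can together do the work of commitment: the evidence tells the mediator who the sender is, and the mediator filters what the receiver learns. \citet{wz} study this substitution in a finite model where every type can stay silent and no type is indifferent among all actions. Their Theorem 3.3 shows that mediation delivers the Bayesian persuasion payoff against every receiver if and only if two conditions hold. Each type must be able to prove his identity (\emph{complete provability}), and no two types may strictly disagree about a pair of actions (\emph{compatible rankings}). This equivalence assumes nondegeneracy: actions that are tied for the sender ex ante must be tied for every type.

We take up two questions in the same model. How much can the sender lose when the conditions fail? And what are the right conditions without nondegeneracy? Both concern the \emph{worst-case loss}, the supremum over receiver payoffs of the gap between persuasion and mediation.

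Missing evidence can cost the sender everything. Suppose rankings are compatible and evidence is normal, so that each type can present all his evidence at once. By Proposition~\ref{prop:compatible}, if even one type cannot prove his identity, the worst-case loss is the entire range of the sender's payoffs, however unlikely that type is.

Disagreement, in contrast, costs in proportion to its size. Theorem~\ref{thm:loss} shows that under complete provability the worst-case loss lies between \(\Lambda\) and \(4\min\{|A|-1,|\Theta|\}\Lambda\), where \(\Lambda\) is computed from the sender's payoffs one pair of actions at a time. The lower bound is exact with two actions. A family of examples shows that the factor in the upper bound must grow linearly.

The index can vanish even though types disagree. This happens when every disagreement is \emph{balanced}: it involves only two types, whose prior-weighted stakes are equal. Complete provability may then be dispensable as well. Call one type a \emph{rival} of another at action \(a\) if he strictly prefers \(a\) to some action that the other ranks no higher than \(a\). Theorem~\ref{thm:zero} shows that zero loss requires balance and, for each type and action, a message that rules out all of that type's rivals. These conditions are sufficient if cheap talk can accompany evidence, if complete provability holds, or if the sender's ex ante best action is unique up to payoff equivalence. The last case alone covers every nondegenerate environment. Finally, Corollary~\ref{cor:domain} gives the weakest assumption on the sender's payoffs and the prior under which Whitmeyer and Zhang's theorem holds as stated.

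\subsection{Related work}

The closest work is \citet{wz}. We borrow their model and three of their devices: assigning lotteries to exclusive messages while punishing silence, using silence to order the types' lotteries against a receiver with two undominated actions, and a compactness argument. Proposition~\ref{prop:compatible} sharpens their construction for a type who lacks an exclusive message. Their Corollary 3.4 avoids nondegeneracy by quantifying over all priors, whereas we hold the prior fixed.\footnote{Their footnote 10 announces a supplementary appendix with a weaker nondegeneracy condition and an example of zero loss in which both of their conditions fail. We have not seen that appendix. The existence of such exceptions is their observation, and their condition may overlap with the ``if'' part of Corollary~\ref{cor:domain}(b).}

Mediation with unverifiable reports is studied by \citet{salamanca} and \citet{cd}. The latter show that, with type-independent preferences, it attains the persuasion value only when cheap talk does. \citet{fk} let reports to a mediator combine certificates with cheap talk, as we do in one case of Theorem~\ref{thm:zero}.

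A second literature asks when an informed sender attains the commitment payoff without a mediator.\footnote{See \citet{tz} and \citet{akz} for verifiable disclosure and \citet{ks} for an informed designer. \citet{zzpw} study persuasion under an ex post participation constraint. Here the sender's outside option is instead a lottery designed by the mediator.} Our condition on rivals is similar in spirit to the evidence bases of \citet{hkp}, which support full revelation by excluding potential imitators. It differs in depending on no receiver payoff or continuation equilibrium.

\section{Model}

The environment is that of \citet{wz}. The sender (he) has a private type \(\theta\) in a finite set \(\Theta\), with \(|\Theta|\ge2\) and full-support prior \(\mu\). The receiver (she) has a finite action set \(A\). Payoffs are \(v(a,\theta)\) for him and \(u(a,\theta)\) for her, and no \(v(\cdot,\theta)\) is constant.

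An \emph{evidence structure} is a finite set of messages together with, for each message \(m\), the nonempty set \(E_m\) of types who can send it. Silence is a message \(m_0\) with \(E_{m_0}=\Theta\). \emph{Complete provability} means that each type \(\theta\) has an \emph{exclusive} message, one with \(E_m=\{\theta\}\).

Under direct disclosure the receiver sees the message. Under mediation she sees only a signal, drawn from a finite set by a publicly fixed random function of the message. The solution concept is sequential equilibrium, which exists in these finite games \citep{kw}.

An \emph{outcome} is a map \(q\colon\Theta\to\Delta(A)\), and it \emph{uses} \(a\) if \(q(a\mid\theta)>0\) for some \(\theta\). It is a \emph{mediation outcome} if it arises in an equilibrium with some mediator. We weight payoffs by the prior:
\[
s_\theta(a)\coloneqq\mu(\theta)v(a,\theta),\qquad r_\theta(a)\coloneqq\mu(\theta)u(a,\theta).
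\]
An outcome is \emph{obedient} if
\[
\sum_\theta q(a\mid\theta)\,[r_\theta(a)-r_\theta(b)]\ge0\qquad\text{for all }a,b\in A.
\]
Every mediation outcome is obedient. Let \(\VB(u)\) be the sender's largest ex ante payoff from an obedient outcome, which is the persuasion value of \citet{kg}. We call an obedient outcome attaining it \emph{optimal}. Let \(\VM(u)\) and \(\VD(u)\) be the suprema of his equilibrium payoffs under mediation and direct disclosure. A mediator can simply relay the message, so \(\VD\le\VM\le\VB\). Holding \(\mu\), \(A\), \(v\) and the evidence structure fixed, the \emph{worst-case loss} is
\[
L\coloneqq\sup_u\,\bigl[\VB(u)-\VM(u)\bigr].
\]

We call \(s(a)\in\R^\Theta\) the \emph{payoff vector} of \(a\) and extend \(s\) linearly to lotteries. For \(x\in\R^\Theta\), write \(\bar x=\sum_\theta x_\theta\), so that \(\bar s(a)\) is the ex ante payoff from \(a\). The unit vectors are \(e_\theta\). A vector \(x\) \emph{dominates} \(y\) if \(x\ge y\) coordinatewise. Two vectors are \emph{comparable} if one dominates the other, and otherwise they \emph{conflict}. These terms apply to actions through their payoff vectors. Rankings are \emph{compatible} if no two actions conflict. The nondegeneracy condition of \citet{wz}, which we do not impose, is that \(\bar s(a)=\bar s(b)\) implies \(s(a)=s(b)\).

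\section{The loss relative to commitment}

How large can the gap between persuasion and mediation be? We begin with compatible rankings, where only missing evidence matters, and then turn to disagreement among types. Proofs are in the appendix.

\subsection{Compatible sender preferences}

Suppose rankings are compatible, as they are when \(v\) is independent of type. Some action \(a^+\) is then best for all types, and some action \(a^-\) is worst for all types. Let \(R=\bar s(a^+)-\bar s(a^-)>0\), and let \(\kappa\ge1\) be the number of actions that are worst for all types.

A set \(H\) of types \emph{shadows} a type \(\theta^*\notin H\) if each message of \(\theta^*\) can be sent by some member of \(H\). Some type is shadowed exactly when complete provability fails. In that case, let \(\tau\le|\Theta|-1\) be the least size of a set that shadows a type.

\begin{proposition}\label{prop:compatible}
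Suppose rankings are compatible and complete provability fails. Then
\[
\min\{1,\kappa/\tau\}\,R\le L\le R.
\]
The lower bound holds even if the supremum defining \(L\) is restricted to receiver payoffs with \(\VD(u)=\VM(u)=\bar s(a^-)\).
\end{proposition}

In the proof, the receiver accepts \(a^+\) only if it is recommended to the shadowed type more often than to each of his shadows. Persuasion can arrange this and give \(a^+\) to all remaining types as well. Mediation cannot arrange it, so nobody receives \(a^+\).

Evidence is \emph{normal} if each type has a message \(m\) such that \(E_m\subseteq E_{m'}\) for all his messages \(m'\) \citep{ls,bw}. A failure of complete provability then gives \(\tau=1\). Thus, with compatible rankings and normal evidence, \(L=0\) under complete provability and \(L=R\) otherwise.

\subsection{General sender preferences}

For \(d\in\R^\Theta\), let \(\|d\|=\max\{\sum_\theta d_\theta^+,\sum_\theta d_\theta^-\}\), where \(d_\theta^\pm=\max\{\pm d_\theta,0\}\). If \(a\) and \(b\) conflict and \(d=s(a)-s(b)\), define
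\[
\lambda(a,b)\coloneqq\|d\|-\min_{\theta\colon d_\theta\ne0}|d_\theta|.
\]
This is the total stake of the heavier side in the disagreement, less the smallest stake of any type involved. Let \(\Lambda\) be the largest \(\lambda(a,b)\) over conflicting pairs, with \(\Lambda=0\) if there are none.

\begin{theorem}\label{thm:loss}
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Under every evidence structure, \(L\ge\Lambda\). When \(\Lambda>0\), this holds even if the supremum defining \(L\) is restricted to receiver payoffs with \(\VD(u)=\VM(u)\).
\item Under complete provability,
\[
L\le4\min\{|A|-1,|\Theta|\}\,\Lambda,
\]
and \(L=\Lambda\) if \(|A|=2\).
\item For every integer \(k\ge1\) and every \(\eta\in(0,1)\), there is an environment with complete provability, \(|A|=k+1\), \(|\Theta|=k+2\), \(\Lambda=1\) and \(L\ge k-\eta\).
\end{enumerate}
\end{theorem}

The lower bound comes from the option to stay silent. If only \(a\) and \(b\) are ever chosen, a type who prefers \(a\) must receive it at least as often as a type who prefers \(b\). We choose a receiver who accepts \(a\) only if this order is reversed for one pair of types. Mediation then never induces \(a\), while the reversal costs persuasion only the smallest stake.

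For the upper bound, the mediator needs a single lottery that deters every type from silence. He obtains one by merging the recommendations at the bottom of the sender's ex ante ranking into one signal. Merging is cheap if the merged actions have similar payoff vectors. But a small \(\Lambda\) does not guarantee this, because two types may have large and nearly equal stakes. We show that one such conflict forces the relevant payoff vectors to lie in a coordinate plane or on coordinate rays from a common point. In both configurations, either merging is still cheap or the optimal outcome already admits a deterring lottery.

Part (iii) shows that the constant \(4\) cannot be replaced by a constant below \(1\). We do not determine its best value.

\section{Evidence and the commitment payoff}

When is the worst-case loss zero? Call a conflict between \(a\) and \(b\) \emph{balanced} if \(s(a)-s(b)=t(e_i-e_j)\) for two types \(i,j\) and some \(t>0\). This is equivalent to \(\lambda(a,b)=0\), so \(\Lambda=0\) exactly when every conflict is balanced.

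A type \(\theta'\ne\theta\) is a \emph{rival of \(\theta\) at \(a\)} if some action \(b\) satisfies
\[
v(a,\theta)\ge v(b,\theta)\qquad\text{and}\qquad v(a,\theta')>v(b,\theta').
\]
The evidence structure \emph{excludes rivals} if, for every \(\theta\) and \(a\), type \(\theta\) has a message that none of his rivals at \(a\) can send. It \emph{allows cheap talk} if, for every message \(m\), more than \(|A||\Theta|\) messages \(m'\) satisfy \(E_{m'}=E_m\). Every evidence structure has this property once the sender may attach one of \(|A||\Theta|+1\) unverifiable labels to his message.

\begin{theorem}\label{thm:zero}
Consider the following statements:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \(\VM(u)=\VB(u)\) for every receiver payoff \(u\).
\item Every conflict is balanced, and the evidence structure excludes rivals.
\end{enumerate}
Statement \textup{(i)} always implies statement \textup{(ii)}. The two are equivalent if the evidence structure allows cheap talk, if it has complete provability, or if all actions maximizing \(\bar s\) have the same payoff vector.
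\end{theorem}

Under nondegeneracy, the last case applies and no conflict can be balanced. With compatible rankings, all other types are rivals at \(a^+\). Statement (ii) therefore reduces to the condition of \citet{wz}.

Two examples show what else can happen. In both, there are at least three equally likely types, one action \(a_i\) for each type \(i\), and cheap talk. First, let type \(i\) earn one from \(a_i\) and zero otherwise. Every two actions conflict, but all conflicts are balanced, and the only possible rival at \(a_j\) is \(j\). Messages of the form ``I am not type \(j\)'' thus secure the commitment payoff against every receiver. Second, let type \(i\) lose one from \(a_i\) and earn zero otherwise. For \(j\ne\theta\), the rivals of \(\theta\) at \(a_j\) are all types except \(\theta\) and \(j\). The loss is now zero exactly when each \(\theta\) can prove, for each \(j\ne\theta\), that his type lies in \(\{\theta,j\}\).

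For sufficiency, we split each type's lottery into pieces among which he is indifferent. He randomizes over the pieces himself and claims each with a message that excludes the types who would envy it. For necessity, we construct a receiver against whom every optimal outcome gives \(a\) to \(\theta\) for sure, while all his rivals do strictly worse than they would under \(a\). A single message must then exclude them all.

Some qualification of the converse is needed. With two types in the first example, there are no rivals. If silence is the only message and \(u=v\), however, persuasion yields \(1\) and mediation yields \(1/2\). Outside the three cases in the theorem, the number of messages can thus matter, and we do not determine how many are needed.

Theorem 3.3 of \citet{wz} asserts, under nondegeneracy, the equivalence of four properties:
\begin{enumerate}[label=\textup{(P\arabic*)},nosep]
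\item Complete provability holds and rankings are compatible.
\item For all \(u\), every obedient outcome is a mediation outcome.
\item For all \(u\), \(\VM(u)=\VB(u)\).
\item For all \(u\), \(\VB(u)>\VD(u)\) implies \(\VM(u)>\VD(u)\).
\end{enumerate}

\begin{corollary}\label{cor:domain}
Fix \(\mu\) and \(v\).
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Under complete provability, each of \textup{(P3)} and \textup{(P4)} holds if and only if every conflict is balanced.
\item Properties \textup{(P1)--(P4)} are equivalent under every evidence structure if and only if either rankings are compatible or some conflict is unbalanced.
\end{enumerate}
\end{corollary}

We do not characterize (P4) when conflicts exist, all of them are balanced, and complete provability fails.

\appendix
\section{Proofs}

Let \(n=|\Theta|\). For an outcome \(q\), write \(w_\theta=s_\theta(q(\theta))\). We specify receiver payoffs through \(r\). In each construction one action has \(r\equiv0\), and every action not mentioned has \(r\equiv-1\). Unmentioned actions are therefore never chosen, on or off the equilibrium path. Whenever all mediated equilibria give the sender the same payoff, \(\VD=\VM\), because direct disclosure is a special case of mediation.

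To \emph{merge} a set of recommendations is to replace them all by a best response to the belief conditional on that set. Merging preserves obedience, since the obedience inequalities for an action are additive across the events on which it is recommended.

\subsection{Proof of Proposition~\ref{prop:compatible}}

\begin{proof}
Every outcome pays between \(\bar s(a^-)\) and \(\bar s(a^+)\), so \(L\le R\). Let \(H\) shadow \(\theta^*\), with \(|H|=\tau\). Put \(k=\min\{\kappa,\tau\}\) and \(d=s(a^+)-s(a^-)\). Every coordinate of \(d\) is positive. Let \(h_1,\dots,h_k\) be members of \(H\) with the \(k\) largest values of \(d_\theta\), and partition \(H\) into sets \(H_l\ni h_l\). Choose distinct worst actions \(b_1,\dots,b_k\). For \(\eta\in(0,1)\), set \(r(a^+)=0\) and
\[
r_\theta(b_l)=\begin{cases}-1,&\theta=\theta^*,\\1+\eta,&\theta\in H_l,\\ \eta/n,&\text{otherwise.}\end{cases}
\]

In a mediated equilibrium, every type maximizes the probability of \(a^+\). Let \(p_\theta=q(a^+\mid\theta)\). Some \(h\in H\) can send a message used by \(\theta^*\), so \(p_h\ge p_{\theta^*}\). If \(h\in H_l\), obedience of \(a^+\) against \(b_l\) gives
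\[
0\ge\sum_\theta r_\theta(b_l)p_\theta\ge\frac\eta n\sum_{\theta\ne\theta^*}p_\theta.
\]
Hence \(p=0\) and \(\VD=\VM=\bar s(a^-)\).

Under persuasion, recommend \(a^+\) with probability one outside \(H\), with probability \((1-\eta)/(1+\eta)\) at each \(h_l\), and with probability zero on the rest of \(H\). The receiver's gain from switching to any \(b_l\) is at most \(-1+(1-\eta)+\eta=0\). On the complementary event, recommend a best response, which gives every type at least his payoff from \(a^-\). Letting \(\eta\to0\),
\[
L\ge\sum_{\theta\notin H}d_\theta+\sum_{l=1}^kd_{h_l}\ge\frac k\tau R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

Call an action \emph{justifiable} if it is a receiver best response to some belief. A lottery \(\ell\) is a \emph{deterrent} for an obedient outcome \(q\) if \(s(\ell)\le w\) and \(\ell\) is supported on actions used by \(q\) and at most one further justifiable action.

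\begin{lemma}\label{lem:implement}
Let \(q\) be obedient and have a deterrent. Suppose each \(q(\theta)\) is a convex combination, with positive weights, of lotteries \(\pi\) satisfying \(s_\theta(\pi)=w_\theta\). Call them the pieces of \(\theta\). Suppose the pieces of all types can be assigned distinct messages other than \(m_0\), where the message \(m\) assigned to a piece \(\pi\) of \(\theta\) satisfies \(\theta\in E_m\) and \(s_{\theta'}(\pi)\le w_{\theta'}\) for all \(\theta'\in E_m\). Then \(q\) is a mediation outcome. In particular, under complete provability every obedient outcome with a deterrent is a mediation outcome.
\end{lemma}

\begin{proof}
After an assigned message, the mediator recommends an action drawn from the corresponding piece. After any other message, he draws from the deterrent. Each type randomizes over his own assigned messages with the given weights, and the receiver obeys. No type gains by deviating, the outcome is \(q\), and recommendations used by \(q\) are optimal at the Bayesian beliefs.

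At most one recommendation \(z\) is off path, and it is a best response to some belief \(\nu\). Let type \(\theta\) send \(m_0\) with probability \(\varepsilon\nu(\theta)/\mu(\theta)+\varepsilon^2\), send each other available message with probability \(\varepsilon^2\), and otherwise follow his strategy. Let the receiver tremble uniformly with probability \(\varepsilon\). No piece generates \(z\), while \(m_0\) does. Thus the belief after \(z\) tends to \(\nu\) as \(\varepsilon\to0\), and the assessment is consistent.

Under complete provability, give \(\theta\) the single piece \(q(\theta)\) and an exclusive message.
\end{proof}

We use two facts about conflicting payoff vectors \(x\) and \(y\):
\begin{gather}
|\bar x-\bar y|\le\Lambda,\label{eq:sum}\\
\|x-y\|\le2\Lambda\quad\text{if \(x\) and \(y\) differ in at least three coordinates.}\label{eq:wide}
\end{gather}
For \eqref{eq:sum}, the smallest stake is at most the total stake of the lighter side. For \eqref{eq:wide}, one side contains at least two types, so the smallest stake is at most \(\|x-y\|/2\).

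A set of payoff vectors is \emph{connected} if the graph joining its conflicting pairs is connected. It is \emph{planar} if its points agree outside two coordinates. It is \emph{axial} if there are \(c\in\R^\Theta\) and \(\sigma\in\{1,-1\}\) such that each of its points equals \(c+\sigma te_i\) for some \(t>0\) and some type \(i\).

\begin{lemma}\label{lem:geometry}
Let \(S\subseteq s(A)\) be connected and contain conflicting points \(x,y\) with \(\|x-y\|>4\Lambda\). Then \(|\bar p-\bar p'|\le3\Lambda\) for all \(p,p'\in S\), and \(S\) is planar or axial.
\end{lemma}

\begin{proof}
By \eqref{eq:wide}, \(x\) and \(y\) differ in exactly two coordinates. Translate and relabel so that \(x=\alpha e_i\) and \(y=\beta e_j\), with \(\alpha\ge\beta>0\). Then \(\alpha>4\Lambda\), and \eqref{eq:sum} gives \(\beta\ge\alpha-\Lambda>3\Lambda\).

Let \(p\in S\). If \(\bar p>\alpha+\Lambda\), then \(p\) dominates both \(x\) and \(y\) by \eqref{eq:sum}, so \(\bar p\ge\alpha+\beta>\alpha+2\Lambda\). If \(\bar p<\beta-\Lambda\), then both dominate \(p\), so \(\bar p\le0<\beta-2\Lambda\). Each step along a path of conflicts changes the sum by at most \(\Lambda\), so no path from \(x\) reaches such a point. All sums therefore lie in \([\beta-\Lambda,\alpha+\Lambda]\). This proves the first assertion and shows that every sum is within \(2\Lambda\) of both \(\bar x\) and \(\bar y\).

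Say that two points form a \emph{swap} if their difference has exactly two nonzero coordinates, of opposite signs. Points that do not form a swap are either comparable or subject to \eqref{eq:wide}. Consequently, if \(p,p'\in S\) do not form a swap, then
\begin{equation}\label{eq:swap}
\max_\theta|p_\theta-p'_\theta|\le3\Lambda,\quad\text{and the bound is \(2\Lambda\) if }p'\in\{x,y\}.
\end{equation}

Suppose \(p\in S\) has \(p_k\ne0\) for some \(k\notin\{i,j\}\). Since \(x_i-y_i>4\Lambda\), \eqref{eq:swap} shows that \(p\) forms a swap with one of \(x,y\). It agrees with that point in coordinate \(i\) or \(j\), and there differs from the other point by at least \(\beta>3\Lambda\). So it forms a swap with both. Both swaps involve \(k\). Because \(x\) and \(y\) differ in \(i\) and \(j\), one swap involves \(i\) and the other \(j\). Hence
\[
p=\gamma e_k\qquad\text{or}\qquad p=x+y-\gamma e_k,
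\]
where \(\gamma>0\), and \(\gamma\ge\alpha-\Lambda>3\Lambda\) by \eqref{eq:sum}.

If there is no such point, \(S\) is planar. Otherwise, we may assume that some \(p=\gamma e_k\) lies in \(S\), since the reflection \(p\mapsto x+y-p\) exchanges the two forms and preserves \eqref{eq:swap} and axiality. A point of the second form would differ from \(p\) in coordinates \(i\), \(j\) and \(k\), and by \(\alpha\) in coordinate \(i\), contradicting \eqref{eq:swap}. A point of \(S\) that vanishes outside \(\{i,j\}\) differs from \(p\) by \(\gamma>3\Lambda\) in coordinate \(k\). It therefore forms a swap with \(p\) and is a positive multiple of \(e_i\) or \(e_j\). Thus \(S\) is axial.
\end{proof}

\begin{lemma}\label{lem:box}
Let \(S\) be a nonempty planar or axial set of payoff vectors. If \(\min_{x\in S}x_\theta\le y_\theta\le\max_{x\in S}x_\theta\) for every \(\theta\), then \(y\) is comparable with a point of the convex hull of \(S\).
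\end{lemma}

\begin{proof}
If \(S\) is planar in coordinates \(i,j\), some point of its convex hull has \(i\)th coordinate \(y_i\). That point can differ from \(y\) only in coordinate \(j\).

If \(S\) is axial, translate and reflect so that \(c=0\) and \(\sigma=1\). For each axis \(i\) that meets \(S\), choose \(t_ie_i\in S\). The vector \(y\) is nonnegative and vanishes in all other coordinates. If \(y=0\), every point of \(S\) dominates it. Otherwise, put \(\rho=\sum_iy_i/t_i\). Then \(y/\rho\) is a convex combination of the points \(t_ie_i\) and is comparable with \(y\).
\end{proof}

\begin{lemma}\label{lem:deterrent}
For every \(u\), some obedient outcome has a deterrent and gives the sender at least \(\VB(u)-4\min\{|A|-1,n\}\Lambda\).
\end{lemma}

\begin{proof}
Let \(b\) minimize \(\bar s\) among justifiable actions. Let \(S\) be the connected component of \(s(b)\) among their payoff vectors, and let \(C\) be the set of justifiable actions with payoff vectors in \(S\). A justifiable action \(a\notin C\) dominates every member of \(C\). Indeed, \(a\) is comparable with every member and dominates \(b\). If it dominates one member, it cannot be dominated by a member that conflicts with the first, so dominance spreads through the component.\footnote{This is the standard argument that the components of an incomparability graph are linearly ordered.}

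Let \(q\) be optimal, and put
\[
Z=\{a\in C\colon\bar s(a)\le\bar s(b)+3\Lambda\}.
\]
Merge the recommendations in \(Z\) into a best response \(z\), and call the result \(q'\). If \(q\) uses no action in \(Z\), take \(z=b\) and \(q'=q\).

By the first paragraph and \eqref{eq:sum}, each justifiable action outside \(Z\) dominates every \(a\in C\) with \(\bar s(a)\le\bar s(b)+\Lambda\). If \(z\) dominates \(b\), the sure action \(b\) is therefore a deterrent for \(q'\). Otherwise, \(z\) conflicts with \(b\), by the choice of \(b\). Then \(z\in C\) and \(\bar s(z)\le\bar s(b)+\Lambda\), so the sure action \(z\) is a deterrent for \(q'\). The sender's loss from merging is
\[
\Gamma=\sum_\theta\sum_{a\in Z}q(a\mid\theta)\,[s_\theta(a)-s_\theta(z)].
\]

\emph{Case 1: all conflicting \(x,y\in S\) satisfy \(\|x-y\|\le4\Lambda\).} For each \(a\in Z\),
\[
\sum_\theta[s_\theta(a)-s_\theta(z)]^+\le4\Lambda.
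\]
If \(a\) conflicts with \(z\), this holds because \(z\in C\). If they are comparable, the left side equals \([\bar s(a)-\bar s(z)]^+\le3\Lambda\). Each action other than \(z\) thus contributes at most \(4\Lambda\) to \(\Gamma\), and so does each type. Hence \(q'\) is the required outcome.

\emph{Case 2: some conflicting \(x,y\in S\) satisfy \(\|x-y\|>4\Lambda\).} By Lemma~\ref{lem:geometry}, \(Z=C\) and \(S\) is planar or axial. If \(z\notin C\), then \(\Gamma\le0\) and \(q'\) suffices. Suppose \(z\in C\), and define
\[
\widehat w_\theta=s_\theta(z)+\sum_{a\in C}q(a\mid\theta)\,[s_\theta(a)-s_\theta(z)].
\]
Used actions outside \(C\) dominate \(z\), so \(\widehat w\le w\), where \(w\) refers to \(q\). Let \(C_0\) consist of \(z\) and the members of \(C\) used by \(q\). The set \(s(C_0)\subseteq S\) is planar or axial, and each \(\widehat w_\theta\) is an average of its \(\theta\)th coordinates. By Lemma~\ref{lem:box}, \(\widehat w\) is comparable with \(s(\ell)\) for some lottery \(\ell\) on \(C_0\). If \(s(\ell)\le\widehat w\), then \(\ell\) is a deterrent for the optimal outcome \(q\) itself. Otherwise,
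\[
\Gamma=\sum_\theta\widehat w_\theta-\bar s(z)\le\bar s(\ell)-\bar s(z)\le3\Lambda,
\]
and \(q'\) suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Part (i).} Take conflicting actions \(a,b\), labeled so that \(d=s(a)-s(b)\) has \(\bar d\ge0\). Then \(\|d\|=\sum_\theta d_\theta^+\). Choose types with \(d_i>0>d_j\) such that \(\min\{d_i,|d_j|\}\) is the smallest nonzero stake. For \(\eta\in(0,1/2)\), set \(r(b)=0\) and
\[
r_i(a)=-1,\qquad r_j(a)=1-\eta,\qquad r_\theta(a)=-\eta/n\quad(\theta\ne i,j).
\]
Write \(p_\theta=q(a\mid\theta)\). Since \(\sum_\theta r_\theta(a)<0\), an outcome on \(\{a,b\}\) is obedient exactly when \(\sum_\theta r_\theta(a)p_\theta\ge0\).

In a mediated equilibrium, let \(p_0\) be the probability of \(a\) after silence. Sender optimality gives \(p_i\ge p_0\ge p_j\), and so
\[
0\le\sum_\theta r_\theta(a)p_\theta\le-\eta p_i-\frac\eta n\sum_{\theta\ne i,j}p_\theta.
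\]
Thus \(p_\theta=0\) for every type, and \(\VD=\VM=\bar s(b)\).

For persuasion, at types \(\theta\ne i,j\) set \(p_\theta=1\) if \(d_\theta>0\) and \(p_\theta=0\) otherwise. Both \((p_i,p_j)=(0,\eta/(1-\eta))\) and \((p_i,p_j)=(1-2\eta,1)\) yield obedient outcomes. As \(\eta\to0\), their gains over \(\bar s(b)\) tend to \(\|d\|-d_i\) and \(\|d\|-|d_j|\). The larger limit is \(\lambda(a,b)\).

\emph{Part (ii).} The general bound follows from Lemmas~\ref{lem:implement} and~\ref{lem:deterrent}. It remains to prove \(L\le\Lambda\) when \(A=\{a,b\}\) and the two actions conflict. Define \(d\) as above, let \(q\) be optimal, and let \(j\) maximize \(p_\theta\) among types with \(d_\theta<0\). If \(p_i\ge p_j\) whenever \(d_i>0\), then \(q(j)\) is a deterrent and \(\VM=\VB\). Otherwise, some \(i\) with \(d_i>0\) has \(p_i<p_j\), and
\[
\VB-\bar s(b)\le\|d\|-d_i(1-p_i)-|d_j|p_j\le\|d\|-\min\{d_i,|d_j|\}\le\Lambda.
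\]
Every outcome that is constant across types pays at least \(\bar s(b)\), so an uninformative mediator gives \(\VM\ge\bar s(b)\).

\emph{Part (iii).} Take types \(1,\dots,k,g,h\), any full-support prior, and actions \(b,a_1,\dots,a_k\) with
\[
s(b)=0,\qquad s(a_i)=e_i+\eta e_g-\eta e_h.
\]
Then \(\lambda(a_i,b)=1\) and \(\lambda(a_i,a_j)=0\), so \(\Lambda=1\). Set \(r(b)=0\). For every \(i\), let \(r_\theta(a_i)\) equal \(-1\) at \(g\), \(1/2\) at \(h\), and \(-1/(2k)\) at all other types.

In a mediated equilibrium, let \(p_\theta=1-q(b\mid\theta)\). The option of silence gives \(p_g\ge p_h\). Summing the obedience inequalities against \(b\) gives
\[
-p_g+\frac{p_h}{2}-\frac1{2k}\sum_{i=1}^kp_i\ge0.
\]
Hence \(p=0\) and \(\VM=0\). Under persuasion, give \(a_i\) to type \(i\), give \(b\) to \(g\), and give the uniform lottery on \(a_1,\dots,a_k\) to \(h\). This outcome is obedient and pays \(k-\eta\).
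\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

We begin with the receiver payoffs used for necessity.

\begin{lemma}\label{lem:force}
Fix a type \(\theta^*\), an action \(a\), a nonempty set \(J\subseteq\Theta\setminus\{\theta^*\}\), actions \((b_j)_{j\in J}\), and \(t>0\). Suppose that:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item for \(i,j\in J\), \(s_i(a)-s_i(b_j)\) equals \(t\) if \(i=j\) and zero otherwise;
\item each type outside \(J\) is indifferent among the actions \(b_j\);
\item \(\theta^*\) weakly prefers \(a\) to these actions.
\end{enumerate}
Then there is a receiver payoff under which every optimal outcome has \(q(a\mid\theta^*)=1\), and has \(w_\theta<s_\theta(a)\) for each \(\theta\ne\theta^*\) who strictly prefers \(a\) to some \(b_j\).
\end{lemma}

\begin{proof}
Write \(J=\{1,\dots,k\}\) and \(O=\Theta\setminus(J\cup\{\theta^*\})\). Set \(r(a)=0\), and set \(r_\theta(b_j)=N>0\) for all \(\theta\in O\) and all \(j\). Put
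\[
\beta_j=q(b_j\mid j),\qquad\rho=q(a\mid\theta^*),\qquad\xi=\sum_{\theta\in O}q(a\mid\theta).
\]
With \(g=s(a)-s(b_1)\), the sender's payoff from an outcome on \(\{a,b_1,\dots,b_k\}\) is a constant plus
\[
-t\sum_j\beta_j+g_{\theta^*}\rho+\sum_{\theta\in O}g_\theta\,q(a\mid\theta),\qquad\text{where }g_{\theta^*}\ge0.
\]
We choose the remaining receiver payoffs so that every obedient outcome satisfies
\begin{equation}\label{eq:cost}
\sum_j\beta_j\ge c_0+c_1(1-\rho)+c_2N\xi,
\end{equation}
with positive constants independent of \(N\). We also show that some obedient outcome has \((\rho,\xi,\sum_j\beta_j)=(1,0,c_0)\), and that every such outcome has all \(\beta_j>0\). This suffices. Once \(tc_2N>\max_\theta|g_\theta|\), these are exactly the optimal outcomes. They give \(w_j=s_j(a)-t\beta_j<s_j(a)\) on \(J\) and \(w_\theta=s_\theta(b_1)\) on \(O\).

In each outcome exhibited below, \(\theta^*\) receives \(a\) and the types in \(O\) receive \(b_1\). The latter cannot upset obedience of \(b_1\), which is a best response at each of them.

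\emph{Case \(k=1\).} Set \(r_{\theta^*}(b_1)=-1\) and \(r_1(b_1)=2\). Obedience of \(a\) gives \(2(1-\beta_1)+N\xi\le\rho\). This is \eqref{eq:cost} with all constants equal to \(1/2\). Giving type \(1\) each of \(a,b_1\) with probability \(1/2\) is obedient and attains the bound.

\emph{Case \(k=2\).} On the types \((\theta^*,1,2)\), set
\[
r(b_1)=(-5,0,20),\qquad r(b_2)=(0,-16,32).
\]
Let \(p=q(a\mid2)\). Obedience of \(a\) gives \(20p+N\xi\le5\rho\) and \(q(a\mid1)\ge2p\), so \(\beta_1\le1-2p\). Obedience of \(b_1\) against \(b_2\) gives \(q(b_1\mid2)\le4\beta_1/3\). Therefore
\[
\beta_1+\beta_2\ge1-p-\frac{\beta_1}3\ge\frac23-\frac p3\ge\frac7{12}+\frac{1-\rho}{12}+\frac{N\xi}{60}.
\]
Equality with \(\rho=1\) and \(\xi=0\) forces \(p=1/4\), \(\beta_1=1/2\) and \(\beta_2=1/12\). To attain it, give \((a,b_1,b_2)\) the probabilities \((1/2,1/2,0)\) at type \(1\) and \((1/4,2/3,1/12)\) at type \(2\). After recommendation \(a\), all three actions tie. After \(b_1\), the actions \(b_1,b_2\) tie and beat \(a\). After \(b_2\), the type is \(2\) and \(b_2\) is best.

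\emph{Case \(k\ge3\).} Read indices in \(J\) modulo \(k\), and let \(\langle i\rangle\in\{0,\dots,k-1\}\) be the residue of \(i\). Put \(K=(k-1)^2\) and \(P=k^{-1}\sum_{l=0}^{k-1}(K-l^2)>0\). Set
\[
r_i(b_j)=K-\langle i-j\rangle^2\quad(i\in J),\qquad r_{\theta^*}(b_j)=-P/2.
\]
Averaging the obedience inequalities of \(a\) against the \(b_j\) gives
\begin{equation}\label{eq:capacity}
\sum_{i\in J}q(a\mid i)\le\frac\rho2-\frac{N\xi}P.
\end{equation}
Obedience of \(b_j\) against \(b_{j+1}\) gives
\begin{equation}\label{eq:cycle}
K\beta_j\ge\sum_{l=1}^{k-1}(2l-1)\,q(b_j\mid j+l)\ge\sum_{l=1}^{k-1}q(b_j\mid j+l).
\end{equation}
Adding \(\beta_j\), summing over \(j\) and using \eqref{eq:capacity}, we obtain
\[
(K+1)\sum_j\beta_j\ge k-\frac12+\frac{1-\rho}2+\frac{N\xi}P,
\]
which has the form \eqref{eq:cost}.

To attain the bound, put \(\beta=(1-1/(2k))/(K+1)\). At each \(i\in J\), give \((a,b_i,b_{i-1})\) the probabilities \((1/(2k),\beta,K\beta)\). After recommendation \(a\), every \(b_j\) ties with \(a\). After recommendation \(b_j\), the receiver's best action among the \(b_l\) minimizes
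\[
\langle j-l\rangle^2+K\langle j+1-l\rangle^2.
\]
This expression equals \(K\) for \(l\in\{j,j+1\}\) and is at least \(4K\) otherwise. She does not gain by switching to \(a\), since \(r_i(b_j)\ge0\) on \(J\). The outcome is thus obedient.

Finally, any outcome attaining the bound satisfies \eqref{eq:cycle} with equalities. Hence \(q(b_j\mid j+1)=K\beta_j\), and \(q(b_j\mid j+l)=0\) for \(2\le l\le k-1\). It follows that \(\beta_i\le1/K\le1/4\) and, by \eqref{eq:capacity},
\[
\beta_i+K\beta_{i-1}=1-q(a\mid i)\ge\tfrac12.
\]
So \(\beta_{i-1}>0\) for every \(i\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By Theorem~\ref{thm:loss}(i), statement (i) implies \(\Lambda=0\). We may therefore assume throughout that every conflict is balanced.

Group the actions into \emph{tiers} by the value of \(\bar s\). By \eqref{eq:sum}, an action dominates every action in a lower tier. If there is only one tier, distinct payoff vectors conflict, and Lemma~\ref{lem:geometry} applies to \(s(A)\). No coordinate is constant on \(s(A)\). Thus, for \(n\ge3\), this set is not planar, and it is axial with a point on every axis. Its points have equal sums. After adding a constant to each type's payoff, one of four cases holds:
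\begin{enumerate}[label=\textup{(\Alph*)},nosep]
\item There are at least two tiers.
\item There is one tier and \(n=2\).
\item \(n\ge3\) and \(s(A)=\{te_i\colon i\in\Theta\}\) for some \(t>0\).
\item \(n\ge3\) and \(s(A)=\{-te_i\colon i\in\Theta\}\) for some \(t>0\).
\end{enumerate}
In case (B) there are no rivals. In cases (C) and (D), let \(a_i\) be an action whose payoff vector lies on axis \(i\). Type \(\theta\) has no rivals at \(a_\theta\). For \(j\ne\theta\), his set of rivals at \(a_j\) is \(\{j\}\) in case (C) and \(\Theta\setminus\{\theta,j\}\) in case (D).

\begin{claim}\label{claim:witness}
Suppose \(\theta^*\) has a rival at an action \(a'\). There are \(a\), \(J\), \((b_j)_{j\in J}\) and \(t\) satisfying the hypotheses of Lemma~\ref{lem:force} such that each rival of \(\theta^*\) at \(a'\) strictly prefers \(a\) to some \(b_j\).
\end{claim}

\begin{proof}[Proof of the claim]
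In case (A), let \(a\) be a top-tier action dominating \(a'\). Each rival strictly prefers \(a\) to some bottom-tier action. Choose an inclusion-minimal set \(B\) of bottom-tier actions that contains such an action for every rival. The action \(a\) dominates all of \(B\), which gives (c). By minimality, each \(b\in B\) has a rival \(j\) who strictly prefers \(a\) to \(b\) and is indifferent between \(a\) and the other members of \(B\). Write \(b=b_j\), and let \(J\) collect these distinct types. For \(i\ne j\) in \(J\), the vector \(s(b_i)-s(b_j)\) is negative at \(i\) and positive at \(j\). By balance, these coordinates have equal magnitude and all others vanish. This gives (a) and (b).

In cases (C) and (D), take \(a=a'\). Its payoff vector is that of \(a_l\) for some \(l\ne\theta^*\). In case (C), take \(J=\{l\}\) and \(b_l=a_i\) for any \(i\notin\{l,\theta^*\}\). In case (D), take \(J=\Theta\setminus\{l,\theta^*\}\) and \(b_j=a_j\).
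\end{proof}

Suppose statement (i) holds. Fix \(\theta^*\) and an action \(a'\) at which he has a rival. Take \(a\) from the claim and \(u\) from Lemma~\ref{lem:force}. Consider all pairs of a sender strategy and a family of action lotteries \((\ell_m)_m\) such that the induced outcome is obedient and \(s_\theta(\ell_m)\le w_\theta\) whenever \(\theta\in E_m\). These pairs form a compact set, and every mediated equilibrium yields one. Since \(\VM(u)=\VB(u)\), some pair induces an optimal outcome. Any message used by \(\theta^*\) in that pair leads to \(a\) for sure. Every rival \(\theta\) at \(a'\) has \(w_\theta<s_\theta(a)\), and so cannot send that message. This proves statement (ii).

Conversely, suppose statement (ii) holds. Under complete provability, Theorem~\ref{thm:loss}(ii) gives \(L=0\). If all maximizers of \(\bar s\) share a payoff vector, each of them dominates every action. At such an action, every other type is a rival of any given type, because no type has constant payoffs. Excluding rivals then implies complete provability, and again \(L=0\).

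It remains to treat cheap talk. Fix \(u\). By Lemma~\ref{lem:deterrent}, some optimal outcome \(q\) has a deterrent \(\ell\). By Carath\'eodory's theorem, \(q(\theta)\) is a convex combination of at most \(|A|\) extreme points of the polytope
\[
\{\pi\in\Delta(A)\colon s_\theta(\pi)=w_\theta\}.
\]
Take those with positive weight as the pieces of \(\theta\). Each is either a sure action or a mixture of two actions that \(\theta\) ranks strictly. Say that \(\theta'\) \emph{envies} \(\pi\) if \(s_{\theta'}(\pi)>w_{\theta'}\).

\begin{claim}\label{claim:envy}
For each piece \(\pi\) of \(\theta\), there is an action at which every type who envies \(\pi\) is a rival of \(\theta\).
\end{claim}

\begin{proof}[Proof of the claim]
In case (A), some action in the support of \(\pi\) is weakly best in that support for every type other than \(\theta\). This is clear unless the support consists of two conflicting actions. In that event, they differ by a multiple of \(e_\theta-e_j\) for some \(j\), and the one that \(\theta\) likes less has the property. Let \(a\) be a top-tier action dominating the chosen action. An envious type \(\theta'\) satisfies
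\[
s_{\theta'}(a)\ge s_{\theta'}(\pi)>w_{\theta'}\ge\min_bs_{\theta'}(b).
\]
The minimum is attained in the bottom tier, which \(a\) dominates. Hence \(\theta'\) is a rival of \(\theta\) at \(a\).

In the other cases there is one tier, so \(\bar w\ge\bar s(\ell)=\bar s(\pi)\). In case (B), this and \(s_\theta(\pi)=w_\theta\) show that nobody envies \(\pi\). In cases (C) and (D), \(s(\pi)\) vanishes outside \(\{\theta,j\}\) for some \(j\ne\theta\). In case (C), \(w\ge0\), so only \(j\) can envy \(\pi\). In case (D), \(w\le0\), so
\[
w_\theta+w_j\ge\bar w\ge s_\theta(\pi)+s_j(\pi),
\]
and neither \(\theta\) nor \(j\) envies \(\pi\). In both cases, all envious types are rivals of \(\theta\) at \(a_j\).
\end{proof}

Because the evidence structure excludes rivals, each piece has a message that its owner can send and no envious type can. There are at most \(|A|n\) pieces. Cheap talk therefore lets us choose these messages distinct from one another and from \(m_0\). By Lemma~\ref{lem:implement}, \(q\) is a mediation outcome, so \(\VM(u)=\VB(u)\).
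\end{proof}

\subsection{Proof of Corollary~\ref{cor:domain}}

\begin{proof}
Property (P2) always implies (P3), which implies (P4). If some conflict is unbalanced, Theorem~\ref{thm:loss}(i) gives a receiver payoff with \(\VD=\VM<\VB\), so all three fail. If every conflict is balanced and complete provability holds, Theorem~\ref{thm:loss}(ii) gives (P3). This proves (a).

For (b), an unbalanced conflict also violates (P1), so all four properties fail under every evidence structure. Suppose instead that rankings are compatible. For any obedient outcome, a used action with the lowest ex ante payoff is a deterrent. Thus (P1) implies (P2) by Lemma~\ref{lem:implement}, and (P4) implies (P1) by Proposition~\ref{prop:compatible}. In the remaining case, conflicts exist and all are balanced. Any evidence structure with complete provability then satisfies (P3) and violates (P1).
\end{proof}

\end{document}
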